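\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Piecewise Quadratic Lyapunov Functions Obey a KYP Lemma and Can Require a Full-State Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise quadratic (PWQ) Lyapunov functions are often computed on a conic partition of a low-dimensional output. We determine what such functions can certify. First, we prove a Kalman--Yakubovich--Popov (KYP) lemma for them: on any simplicial conic partition, a continuous PWQ Lyapunov or storage function exists if and only if the plant satisfies a frequency-domain inequality, with multipliers from a convex set that does not depend on the plant. Second, we show that refining an output partition does not make the method exact. In every even dimension $n\ge4$, there is an open set of exponentially stable continuous bimodal systems for which every PWQ Lyapunov function, continuous or not, must partition all $n$ dimensions. Partitions of lower dimension can underestimate the gain margin by an arbitrarily large factor.
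\end{abstract}

\section{Introduction}\label{sec:intro}
A linear plant in feedback with a one-sided spring, a rectifier or a hybrid integrator gives rise to a \emph{conewise linear system}
\begin{equation}\label{eq:conewise}
\dot x=A_ix,\ \textup{ if } Cx\in\mathcal S_i .
\end{equation}
Here $x\in\R^n$, the matrix $C\in\R^{m\times n}$ has full row rank, and $\mathcal S_1,\dots,\mathcal S_N\subseteq\R^m$ are polyhedral cones. Following \cite{JR98}, a standard way to prove stability is to search, by linear matrix inequalities (LMIs), for a continuous PWQ Lyapunov function
\begin{equation}\label{eq:V}
V(x)=x^\top P_ix,\ \textup{ when } Cx\in\mathcal S_i .
\end{equation}
If the search fails, the cones are subdivided \cite{Iervolino15}. At a given resolution, the number of cones grows exponentially with $m$. In reset and hybrid control, $m$ is therefore kept at two or three, whatever the order of the plant \cite{Loquen10,Deenen21}.

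Erlandsen, Meijer, Heemels and van den Eijnden \cite{Erlandsen25} recently proved that the usual ways of imposing continuity on \eqref{eq:V} are equivalent. In particular, they parametrised \emph{all} continuous PWQ functions when $m<n$. Any remaining conservatism of these continuity conditions belongs to the function class itself. Two questions follow. For which plants does this class contain a Lyapunov function? And does every stable system have one, after refining the partition and perhaps adding a few rows to $C$?

For quadratic functions, the first question is answered in the frequency domain by the KYP lemma \cite{Rantzer96} and by its versions for reset systems \cite{Beker04} and conic switching \cite{KGS11}. Frequency-domain tests are valued because they can use measured data, but those for hybrid integrators come from quadratic functions, while the sharper PWQ tests use a state-space model \cite{Deenen21}. Quadratic forms in the state and the output of a nonlinearity appear in \cite{Yakubovich65,Park02,Dai09}. Integral quadratic constraints \cite{MR97} give related sufficient conditions for saturations and rectifiers \cite{Fang08,Noori26}. We know of no necessary and sufficient frequency-domain condition for PWQ functions on a general partition.

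Regarding the second question, a fine partition with $m=n$ suffices for continuous vector fields, by interpolation of a smooth Lyapunov function \cite{Rosier92,GH14}. Known negative results concern arbitrary switching, and exclude Lyapunov functions with a bounded number of pieces or parameters \cite{AJ16,MCS23}. They do not apply to \eqref{eq:V} with $N$ unbounded.

In this paper, we answer both questions. Theorem~\ref{thm:kyp} is an exact KYP lemma for PWQ functions on any given simplicial conic partition. It covers performance as well as stability, and it includes the positivity of $V$. Theorem~\ref{thm:full} answers the second question negatively, with the largest possible lower bound: a stable system that switches on the sign of one scalar output can require $m=n$. Its proof rests on a rigidity lemma for the invariant measures of an averaged Hamiltonian system.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:lemmas} contains three lemmas. The theorems are stated and discussed in Section~\ref{sec:main}, and proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and conclusions.

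\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\mathbb S^k$ for the real symmetric $k\times k$ matrices, $\ii$ for the imaginary unit, ${}^*$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm, and $t_+\coloneqq\max\{0,t\}$. Vector inequalities are entrywise. The columns of $X_\perp$ form a basis of $\ker X$. Cones contain the origin and need not be convex. Homogeneity always refers to positive scalings.

Locally integrable functions and signed Radon measures are regarded as distributions, and $\delta$ is the Dirac measure at the origin. A measure $\mu$ on $\R^k$ is homogeneous of degree $a$ if $\mu(tE)=t^{a+k}\mu(E)$ for all $t>0$ and bounded Borel sets $E$. Thus constants have degree $0$, and $\delta$ has degree $-k$.

\subsection{Cones and partitions}
A \emph{simplicial conic partition} of $\mathcal Z\subseteq\R^m$ is a finite family of cones $\mathcal S_i=\{R_ia\mid a\ge0\}$, with $R_i\in\R^{m\times m}$ nonsingular, whose union is $\mathcal Z$ and any two of which meet in a common face. Let $\bar R\in\R^{m\times r}$ have one column for each distinct extremal ray. We take $R_i=\bar RE_i$, where $E_i\in\R^{r\times m}$ consists of $m$ columns of the identity matrix. The map
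\[
\lambda(z)\coloneqq E_iR_i^{-1}z,\qquad z\in\mathcal S_i,
\]
is well defined and continuous, and $\bar R\lambda(z)=z$. Its range is the closed cone $\Lambda\coloneqq\bigcup_i\{E_ia\mid a\ge0\}$.

By \cite[Theorem~1]{Erlandsen25}, the function \eqref{eq:V}, with $P_i\in\mathbb S^n$, is continuous if and only if there is a $\Phi\in\mathbb S^{r+n}$ such that
\begin{equation}\label{eq:param}
P_i=F_i^\top\Phi F_i,\qquad F_i\coloneqq\begin{bmatrix}E_iR_i^{-1}C\\ I\end{bmatrix},\qquad i=1,\dots,N.
\end{equation}

\subsection{Feedback loops}
We consider a linear plant in feedback with a nonlinear element,
\begin{equation}\label{eq:loop}
\dot x=Ax+Bu,\qquad z=Cx,\qquad y=Dx,\qquad (z,y,u)\in\mathcal E,
\end{equation}
where $\mathcal E\subseteq\mathcal Z\times\R^{n_y}\times\R^{n_u}$ is a closed cone. The output $z$ is partitioned. The output $y$ is not, and may be absent. A pair $(x,u)$ is \emph{admissible} if $(Cx,Dx,u)\in\mathcal E$. A solution has locally absolutely continuous $x$ and measurable $u$, and satisfies \eqref{eq:loop} almost everywhere.

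Fix a quadratic form $\Sigma(z,y,u)$. A continuous function \eqref{eq:V} is a \emph{PWQ storage function} if
\begin{subequations}\label{eq:storage}
\begin{align}
V(x)&>0 &&\text{for all } x\ne0 \text{ with } Cx\in\mathcal Z,\label{eq:pos}\\
2x^\top P_i(Ax+Bu)+\Sigma(Cx,Dx,u)&<0&&\text{for all } i\text{ and all admissible }(x,u)\neq0\text{ with }Cx\in\mathcal S_i.\label{eq:diss}
\end{align}
\end{subequations}
For $\Sigma=0$, we call it a \emph{PWQ Lyapunov function}. If $u$ contains a disturbance $u_2$, the choice $\Sigma=|y|^2-\gamma^2|u_2|^2$ gives an $\mathcal L_2$-gain bound.

\begin{assumption}\label{ass:loop}
The plant is stabilisable from $u$ and detectable from $(z,y)$. There is a constant $c_0$ such that every $x_0$ with $Cx_0\in\mathcal Z$ is the initial state of a solution on $[0,\infty)$ along which $|u|\le c_0|x|$ and $\Sigma\ge0$.
\end{assumption}

Solutions with these two properties are called \emph{free}. In applications, they include the solutions without disturbances.

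Every system \eqref{eq:conewise} with $\mathcal Z=\R^m$ fits this setting, sliding modes included. Write $A_i=A+B(K_iC+L_iD)$, and let $\mathcal E$ require $u$ to lie in the convex hull of $\{K_iz+L_iy\mid z\in\mathcal S_i\}$. If the vector field is continuous, the $A_i$ agree on $\ker C$ and $y$ can be omitted.

Along a free solution, $V(x(t))$ is a continuous selection of the locally Lipschitz functions $x(t)^\top P_ix(t)$. It is therefore locally Lipschitz \cite[Ch.~4]{Scholtes12}, and at almost every $t$ its derivative is that of any active piece.

\subsection{A family of bimodal systems}\label{ssec:family}
Let $n=2d\ge4$, and identify $\R^n$ with $\C^d$ through $x_l=q_l+\ii p_l$. Let $\omega_1=2,\ \omega_2=3,\dots,\omega_d$ be the first $d$ primes, and let $\beta_l\coloneqq(-1)^l\sqrt{\omega_l}$. The $\beta_l$ take both signs and are linearly independent over $\mathbb Q$. For a gain $\kappa$ and a damping $\zeta\geq0$, consider $\dot x=f_{\kappa,\zeta}(x)$, given by
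\begin{equation}\label{eq:family}
\dot x_l=(\ii\omega_l-\zeta)x_l+\ii\kappa\beta_l\,(q_1+\dots+q_d)_+,\qquad l=1,\dots,d.
\end{equation}
This system has two modes and a continuous vector field. It is the loop formed by a one-sided spring $u=\kappa z_+$ and the flexible structure
\begin{equation}\label{eq:G}
G_\zeta(s)=-\sum_{l=1}^d\frac{\beta_l\omega_l}{(s+\zeta)^2+\omega_l^2}.
\end{equation}

Put $\Omega\coloneqq\operatorname{diag}(\ii\omega_l)$ and $J\coloneqq\operatorname{diag}(\ii\beta_l)$, which are skew-symmetric as real maps. Define
\[
z_x(\theta)\coloneqq\re\sum_lx_le^{\ii\omega_l\theta},\qquad
\Psi(x)\coloneqq\frac12\int_0^{2\pi}z_x(\theta)_+^2\,d\theta,\qquad
H(x)\coloneqq\frac12\sum_l\frac{\omega_l}{\beta_l}|x_l|^2 .
\]
The form $H$ is indefinite. The function $\Psi$ is homogeneous of degree two and has a Lipschitz gradient. It is positive definite because $z_x$ has zero mean. The vector field $X\coloneqq J\nabla\Psi$ has components
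\begin{equation}\label{eq:X}
X_l(x)=\ii\beta_l\int_0^{2\pi}e^{-\ii\omega_l\theta}z_x(\theta)_+\,d\theta .
\end{equation}
Since $\Psi(x)+\Psi(-x)=\frac\pi2|x|^2$, we have
\begin{equation}\label{eq:odd}
X(x)-X(-x)=\pi Jx .
\end{equation}

We use the Poisson bracket
\[
\{F,\varphi\}\coloneqq(J\nabla F)\cdot\nabla\varphi=\sum_l\beta_l\left(\partial_{q_l}F\,\partial_{p_l}\varphi-\partial_{p_l}F\,\partial_{q_l}\varphi\right),
\]
extended bilinearly to complex-valued functions. As $J\nabla H=\Omega x$ and $\Psi(e^{\Omega t}x)=\Psi(x)$, we have $\{\Psi,H\}=0$. A $C^1$ function $F$ \emph{preserves} a measure $\mu$ if $\int\{F,\varphi\}\,d\mu=0$ for all $\varphi\in C_c^\infty$. On an open set where $F$ is smooth, this means that the distribution $\{F,\mu\}$ vanishes, because $J\nabla F$ is divergence free.

\section{Technical Lemmas}\label{sec:lemmas}
The first two lemmas serve Theorem~\ref{thm:kyp}. Lemma~\ref{lem:kyp} is the strict KYP lemma \cite[Theorem~1]{Rantzer96}, applied after a stabilising state feedback.

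\begin{lemma}\label{lem:kyp}
Let $(\mathcal A,\mathcal B)$ be stabilisable, and let $Q(\xi,w)$ be a real quadratic form. There is a symmetric $P$ such that $2\xi^\top P(\mathcal A\xi+\mathcal Bw)+Q(\xi,w)$ is negative definite if and only if the Hermitian extension of $Q$ is negative at every complex $(\xi,w)\ne0$ that satisfies $\xi=0$ or $\mathcal A\xi+\mathcal Bw=\ii\omega\xi$ for some $\omega\in\R$.
\end{lemma}

Lemma~\ref{lem:sproc} is the full-block S-procedure of \cite{Scherer01,IS01}, written for an arbitrary closed cone.

\begin{lemma}\label{lem:sproc}
Let $Q$ be a quadratic form on $\R^n\times\R^k$, let $\mathcal L\subseteq\R^n\times\R^k$ be a subspace, let $\mathcal K\subseteq\R^k$ be a closed cone, and let $h$ be a quadratic form on $\R^k$. Suppose that $Q(x,\sigma)+h(\sigma)<0$ for all nonzero $(x,\sigma)\in\mathcal L$ with $\sigma\in\mathcal K$. Then there is an $M\in\mathbb S^k$ such that
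\[
\sigma^\top M\sigma>h(\sigma)\ \text{ on }\mathcal K\setminus\{0\},\qquad Q(x,\sigma)+\sigma^\top M\sigma<0\ \text{ on }\mathcal L\setminus\{0\}.
\]
\end{lemma}
\begin{proof}
Let $Q_\tau\coloneqq Q-\tau\operatorname{dist}(\cdot,\mathcal L)^2$. By compactness of the unit sphere, there are $\tau,\epsilon>0$ such that $Q_\tau+h\le-2\epsilon(|x|^2+|\sigma|^2)$ on $\R^n\times\mathcal K$. In particular, $Q_\tau(\cdot,0)$ is negative definite, so $\max_xQ_\tau(x,\sigma)$ is a quadratic form in $\sigma$. Define
\[
\sigma^\top M\sigma\coloneqq-\max_xQ_\tau(x,\sigma)-\epsilon|\sigma|^2 .
\]
This is at least $h(\sigma)+\epsilon|\sigma|^2$ on $\mathcal K$. Moreover, $Q_\tau+\sigma^\top M\sigma$ is negative definite, and $Q_\tau=Q$ on $\mathcal L$.
\end{proof}

The third lemma is the core of Theorem~\ref{thm:full}. It says that $H$ is the only invariant of the flows of $\Omega x$ and $X$ that is homogeneous of degree two and quadratic along some direction. We need it for measures, because a sequence of Lyapunov functions can concentrate. The use of Fourier components in Step~3 follows Poincar\'e's approach to non-integrability; see \cite{Kozlov83}.

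\begin{lemma}\label{lem:rigid}
In the setting of Section~\ref{ssec:family}, let $\mu$ be a signed Radon measure on $\R^n$ such that
\begin{enumerate}[label=(L\ref{lem:rigid}.\arabic*),leftmargin=*]
\item\label{L1} $\mu$ is homogeneous of degree two and invariant under $e^{\Omega t}$ for all $t$;
\item\label{L2} $\Psi$ preserves $\mu$;
\item\label{L3} $\partial_v^3\mu=0$ for some $v\ne0$.
\end{enumerate}
Then $\mu$ is a constant multiple of $H$. In particular, if $\mu\ge0$, then $\mu=0$.
\end{lemma}
\begin{proof}
Fix $j$ with $v_j\neq0$, and write $x=(x_j,x')$ with $x'\in\C^{d-1}$.

\medskip\noindent\textbf{Step 1: $\mu$ is polynomial in $x_j$.}
By \ref{L1} and \ref{L3}, $\partial_w^3\mu=0$ for every $w=e^{\Omega t}v$. The real span $L$ of these vectors has a basis chosen among them. Hence all derivatives of $\mu$ along $L$ of order greater than $2\dim L$ vanish. Since the frequencies are positive and distinct, $L$ contains the $x_j$-plane. So $\mu$ is a polynomial in $(q_j,p_j)$ whose coefficients are distributions in $x'$. The coefficients are Radon measures, since each is obtained by integrating $\mu$ against a test function of $x_j$.

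Consequently, a product of a smooth function and a derivative of $\mu$, tested against a function of $x'$, is a smooth function of $x_j$. Distributional identities involving such products can thus be evaluated at a fixed $x_j$.

Let $O\coloneqq\{|x'|<\rho|x_j|\}$. For small $\rho>0$ and $x\in O$, all zeros of $z_x$ are simple. They depend analytically on $x$, so $\Psi$ is real analytic on $O$. By \ref{L2},
\begin{equation}\label{eq:onO}
X\cdot\nabla\mu=0\quad\text{on } O .
\end{equation}

\medskip\noindent\textbf{Step 2: $\mu$ is invariant under separate rotations of the $x_l$.}
Fix $e\in\C$ with $|e|=1$ and a test function $\varphi(x')$. For real $\varrho$ of large modulus, define
\[
g(\varrho)\coloneqq\big\langle\,\varrho X(e,x'/\varrho)\cdot(\nabla\mu)|_{x_j=\varrho e},\ \varphi\,\big\rangle .
\]
The field $X(e,\cdot)$ is analytic near the origin, and $(\nabla\mu)|_{x_j=\varrho e}$ is polynomial in $\varrho$. Hence $g$ is given by a single convergent Laurent series in $1/\varrho$, valid for both signs of $\varrho$.

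Put $x=(\varrho e,x')$. For $\varrho>0$, homogeneity gives $\varrho X(e,x'/\varrho)=X(x)$, so $g(\varrho)=0$ by \eqref{eq:onO}. The Laurent series therefore vanishes identically. For $\varrho<0$, homogeneity and \eqref{eq:odd} give
\[
\varrho X(e,x'/\varrho)=-X(-x)=\pi Jx-X(x).
\]
Using \eqref{eq:onO} again, we obtain $\langle(Jx\cdot\nabla\mu)|_{x_j=\varrho e},\varphi\rangle=0$ for all large negative $\varrho$. This expression is a polynomial in $\varrho$, so it vanishes for every $\varrho$. As $e$ and $\varphi$ are arbitrary, $Jx\cdot\nabla\mu=0$ on $\R^n$.

Thus $\mu$ is invariant under $e^{Jt}$. The $\beta_l$ are rationally independent, so these maps are dense in the torus of all rotations $x_l\mapsto e^{\ii\vartheta_l}x_l$. Hence $\mu$ is invariant under this torus.

In particular, $\mu$ is a polynomial in $|x_j|^2$. Suppose that $\mu\ne0$. Expressing $|x_j|^2$ in terms of $H$ and $x'$ gives a unique expansion
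\begin{equation}\label{eq:expansion}
\mu=\sum_{a=0}^KH^a\mu_a(x'),\qquad\mu_K\ne0,
\end{equation}
with real Radon measures $\mu_a$. By uniqueness, $\mu_a$ is homogeneous of degree $2-2a$.

\medskip\noindent\textbf{Step 3: equations for $\mu_K$.}
Call a multi-index $k=(k_l)_{l\ne j}$ of nonnegative integers \emph{resonant} if
\[
h\coloneqq\sum_{l\neq j}k_l\ge3,\qquad\sum_{l\neq j}k_l\omega_l=\ell\omega_j\ \text{ for an integer }\ell,\qquad h+\ell\ \text{ is odd}.
\]
We claim that, for every resonant $k$,
\begin{equation}\label{eq:monomial}
\sum_{l\ne j}\beta_l\,\frac{\partial (x')^k}{\partial x_l}\,\bar\partial_l\mu_K=0,\qquad\bar\partial_l\coloneqq\tfrac12(\partial_{q_l}+\ii\partial_{p_l}).
\end{equation}

Expand $\Psi(1,x')$ in powers of $x'$ and $\bar x'$, and let $\gamma_k$ be the coefficient of $(x')^k$. The third derivative of $\frac12t_+^2$ is $\delta$, and $\cos\omega_j\theta$ has simple zeros. Differentiation under the integral therefore gives
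\[
2^hk!\,\gamma_k=\int_0^{2\pi}\delta^{(h-3)}(\cos\omega_j\theta)\,e^{\ii\ell\omega_j\theta}d\theta
=2\int_{-1}^1\delta^{(h-3)}(t)\frac{\cos(\ell\arccos t)}{\sqrt{1-t^2}}dt
=\frac{2(-1)^h}{\ell}Y^{(h-2)}(0),
\]
where $Y(t)\coloneqq\sin(\ell\arccos t)$. Chebyshev's equation $(1-t^2)Y''-tY'+\ell^2Y=0$ yields
\[
Y^{(a+2)}(0)=(a^2-\ell^2)Y^{(a)}(0).
\]
Also, $Y(0)\ne0$ for odd $\ell$, and $Y'(0)\ne0$ for even $\ell\geq2$. So $Y^{(a)}(0)\ne0$ whenever $a+\ell$ is odd, and hence $\gamma_k\ne0$.

Let $\Psi_k(x)$ be the average of $\Psi\big(x_j,(e^{\ii\vartheta_l}x_l)_{l\ne j}\big)e^{-\ii k\cdot\vartheta}$ over $\vartheta\in[0,2\pi]^{d-1}$. Rotations leave $\mu$, $H$ and the bracket invariant. Hence $\Psi_k$ preserves $\mu$, and $\{\Psi_k,H\}=0$. From \eqref{eq:expansion},
\begin{equation}\label{eq:components}
\sum_{a=0}^KH^a\{\Psi_k,\mu_a\}=0\quad\text{on }O,
\end{equation}
where the brackets contain only derivatives in $x'$.

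The Taylor series of $\Psi_k(1,x')$ contains only the monomials $(x')^{k+b}(\bar x')^b$ with $b\ge0$. By homogeneity, $\varrho^{h-2}\Psi_k(\varrho,x')\to\gamma_k(x')^k$ as $\varrho\to+\infty$, locally uniformly with all derivatives in $x'$. Evaluate \eqref{eq:components} at $x_j=\varrho$, multiply by $\varrho^{h-2-2K}$, and let $\varrho\to+\infty$. This gives $\{(x')^k,\mu_K\}=0$, which is $-2\ii$ times \eqref{eq:monomial}.

\medskip\noindent\textbf{Step 4: $\mu_K=c+c'\delta$ for constants $c,c'$.}
Let $e_l$ denote the unit multi-indices. Take $l\ne j$ with $\omega_l+\omega_j$ odd. The index $3\omega_je_l$ is resonant, so \eqref{eq:monomial} gives $\bar\partial_l\mu_K=0$ on $\{x_l\ne0\}$.

For $l'\notin\{j,l\}$, choose an integer $t\ge2$ such that $\omega_j$ divides $\omega_{l'}+t\omega_l$. Increasing $t$ by $\omega_j$ changes $h+\ell$ by the odd number $\omega_j+\omega_l$. We may thus assume that $e_{l'}+te_l$ is resonant. Then \eqref{eq:monomial} gives $\bar\partial_{l'}\mu_K=0$ on $\{x_l\ne0\}$. Since $\mu_K$ is real, its gradient vanishes on the connected set $\{x_l\ne0\}$, and it is constant there.

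If $j=1$, this applies to every $l\ne j$. So $\mu_K$ is constant outside the origin, as required.

If $j\ne1$, it applies to $l=1$. Hence $\mu_K=c+\delta(x_1)\otimes\tilde\mu$, where $\tilde\mu$ is a measure in the remaining variables. For $l\notin\{1,j\}$, choose $t\ge2$ with $2+t\omega_l=\ell\omega_j$. Both primes are odd, so $t+\ell$ is even and $e_1+te_l$ is resonant. As $x_1\delta(x_1)=0$, equation \eqref{eq:monomial} reduces to
\[
\bar\partial_1\delta(x_1)\otimes x_l^t\tilde\mu=0 .
\]
Thus $\tilde\mu$ is supported in $\{x_l=0\}$ for every $l\notin\{1,j\}$, as required.

\medskip\noindent\textbf{Step 5: conclusion.}
The measure $\mu_K$ has degree $2-2K$, whereas $c$ and $\delta$ have degrees $0$ and $2-2d$. So either $K=1$ and $\mu_K=c$, or $K=d\ge2$ and $\mu_K=c'\delta$.

In the second case, the restriction of $\mu$ to the plane $\Pi\coloneqq\{x'=0\}$ is area measure times a polynomial in $|x_j|^2$ of degree exactly $d$. On the other hand, in linear coordinates $x=tv+w$, condition \ref{L3} gives $\mu=\sum_{a=0}^2t^a\,dt\otimes\hat\mu_a(dw)$ with Radon measures $\hat\mu_a$. If $v\notin\Pi$, every line parallel to $v$ meets $\Pi$ at most once, so the restriction of $\mu$ to $\Pi$ is zero. If $v\in\Pi$, this restriction has degree at most two along $v$, and not $2d$. The second case is thus impossible.

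We have shown that every nonzero measure satisfying \ref{L1}--\ref{L3} has $K=1$ and $\mu_1=c$. Now $\mu-cH$ satisfies the same three conditions, with the same $v$, and does not depend on $x_j$. It must therefore be zero.
\end{proof}

\section{Existence Conditions}\label{sec:main}
The frequency-domain condition is expressed in the variable $\sigma=(\lambda,\nu,y,u)\in\R^{2r+n_y+n_u}$, where $\nu$ stands for the time derivative of $\lambda(z)$. The element and the partition determine the closed cone
\[
\mathcal K\coloneqq\bigcup_{i=1}^N\big\{(E_ia,E_ib,y,u)\ \big|\ a\ge0,\ b\in\R^m,\ (R_ia,y,u)\in\mathcal E\big\}.
\]
We call a real symmetric matrix $M$ a \emph{multiplier} if
\begin{equation}\label{eq:mult}
\sigma^\top M\sigma>\Sigma(\bar R\lambda,y,u)\quad\text{for all }\sigma\in\mathcal K\setminus\{0\}.
\end{equation}
The plant determines the complex subspaces
\begin{align*}
\mathcal G(s)&\coloneqq\{(\lambda,s\lambda,Dx,u)\mid sx=Ax+Bu,\ \bar R\lambda=Cx\},\qquad s\in\C,\\
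\mathcal G(\infty)&\coloneqq\{(0,\nu,0,u)\mid\bar R\nu=CBu\}.
\end{align*}
Let $G_z$ and $G_y$ be the transfer matrices from $u$ to $z$ and $y$. Then $CB=\lim_{s\to\infty}sG_z(s)$ and, outside the spectrum of $A$,
\[
\mathcal G(s)=\{(\lambda,s\lambda,G_y(s)u,u)\mid\bar R\lambda=G_z(s)u\}.
\]

\begin{theorem}\label{thm:kyp}
Consider the loop \eqref{eq:loop} under Assumption~\ref{ass:loop}, and any simplicial conic partition of $\mathcal Z$. The following statements are equivalent:
\begin{enumerate}[label=(T\ref{thm:kyp}.\arabic*),leftmargin=*]
\item\label{T11} A PWQ storage function exists on this partition.
\item\label{T12} There are a multiplier $M$ and a $\Gamma\in\mathbb S^r$, with $\lambda^\top\Gamma\lambda\geq0$ on $\Lambda$, such that
\begin{equation}\label{eq:fdi}
\sigma^*M\sigma+2\re(\lambda^*\Gamma\nu)<0\quad\text{for all }\sigma\in\mathcal G(s)\setminus\{0\}
\end{equation}
whenever $\re s\ge0$ or $s=\infty$.
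\item\label{T13} All free solutions converge to zero, and there is a multiplier $M$ such that
\begin{equation}\label{eq:axis}
\sigma^*M\sigma<0\quad\text{for all }\sigma\in\mathcal G(s)\setminus\{0\},\ s\in\ii\R\cup\{\infty\}.
\end{equation}
\end{enumerate}
Moreover, a multiplier satisfying \eqref{eq:axis} exists if and only if some continuous function \eqref{eq:V}, of any sign, satisfies \eqref{eq:diss}.
\end{theorem}

The next theorem shows that, for a stable system, these conditions can fail on every partition of every output of dimension $m<n$.

\begin{theorem}\label{thm:full}
For every even $n\ge4$, there is an $\varepsilon\in(0,1)$ such that the bimodal system \eqref{eq:family}, with $0<\kappa\le\varepsilon$, has the following properties.
\begin{enumerate}[label=(T\ref{thm:full}.\arabic*),leftmargin=*]
\item\label{T21} If $\kappa^2\le\varepsilon\zeta$, it is globally exponentially stable and has a PWQ Lyapunov function with $C=I$.
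\item\label{T22} If $\zeta\le\varepsilon\kappa$, then no positive definite function \eqref{eq:V} with $m<n$ is nonincreasing along its solutions. This holds for every $C\in\R^{m\times n}$ of full row rank and every partition of $\R^m$ into polyhedral cones, whether or not the function is continuous.
\end{enumerate}
Both hypotheses hold when $\kappa\le\varepsilon^2$ and $\zeta=\varepsilon\kappa$. Writing the system as $\dot x=Ax+b(c^\top x)_+$, both conclusions persist under all sufficiently small perturbations of $(A,b,c)$.
\end{theorem}

We comment on the two theorems before proving them.
\begin{enumerate}
\item The sets of admissible $M$ and $\Gamma$ are convex and do not involve the plant. Their dimensions do not depend on $n$. The plant enters only through linear inequalities on $(M,\Gamma)$, one family for each frequency.

\item\label{com:homotopy} The gain margin certified by a partition depends only on the frequency response on the imaginary axis. Let $\Sigma=0$, let $A$ be Hurwitz, and let Assumption~\ref{ass:loop} hold with $\tau B$ in place of $B$ for all $\tau\in[0,1]$. Then a PWQ Lyapunov function exists for every such $\tau$ if and only if \eqref{eq:axis} is solvable for every such $\tau$. Indeed, a function satisfying \eqref{eq:diss} at one value of $\tau$ also satisfies it at nearby values. At all these values, convergence of the free solutions is equivalent to positivity of that function, by \eqref{eq:sign} below. Convergence is thus locally constant in $\tau$, and it holds at $\tau=0$. This parallels the homotopy argument of \cite{MR97}.

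\item For a continuous system \eqref{eq:conewise} with $m\le4$, conditions \eqref{eq:storage} are equivalent to the customary LMIs with entrywise nonnegative S-procedure matrices. A form that is positive for all $x\neq0$ with $R_i^{-1}Cx\ge0$ is positive definite on $\ker C$. Its Schur complement is then strictly copositive of order $m$. By \cite{Diananda62}, it is the sum of a positive definite and an entrywise nonnegative matrix. The same argument turns \eqref{eq:mult} into LMIs.

\item The conservatism in Theorem~\ref{thm:full} is unbounded, already for $n=4$. Fix the plant \eqref{eq:G} with $0<\zeta<\varepsilon^3$. The loop is stable for all gains in $[0,\sqrt{\varepsilon\zeta}]$, but no partition with $m<n$ certifies any gain in $[\zeta/\varepsilon,\sqrt{\varepsilon\zeta}]$. The true gain margin exceeds the certified one by a factor of at least $\varepsilon^{3/2}\zeta^{-1/2}$. The constant $\varepsilon$ comes from a compactness argument and is not explicit.

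\item Apart from its monotonicity, the proof of \ref{T22} uses only that $V$ is locally integrable, positive, homogeneous of degree two, and of degree at most two along one direction. It therefore also excludes infinitely fine partitions, that is, functions $x^\top P(Cx)x$ with $P$ bounded, measurable and homogeneous of degree zero.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:kyp}}\label{sec:proof1}
We prove \ref{T11} $\Rightarrow$ \ref{T12} $\Rightarrow$ \ref{T13} $\Rightarrow$ \ref{T11}, and obtain the last assertion along the way. Define the subspaces
\begin{align*}
\mathcal X&\coloneqq\{(\lambda,x)\mid\bar R\lambda=Cx\},\\
\mathcal L&\coloneqq\{(x,\sigma)\mid\bar R\lambda=Cx,\ \bar R\nu=C(Ax+Bu),\ y=Dx\}.
\end{align*}
For $(x,\sigma)\in\mathcal L$, both $\xi\coloneqq(\lambda,x)$ and $\dot\xi\coloneqq(\nu,Ax+Bu)$ lie in $\mathcal X$. The points of $\mathcal L$ with $\sigma\in\mathcal K$ are exactly those obtained from an index $i$ and an admissible pair $(x,u)$ with $Cx\in\mathcal S_i$, by setting
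\begin{equation}\label{eq:lift}
\xi=F_ix,\qquad\dot\xi=F_i(Ax+Bu),\qquad y=Dx .
\end{equation}
Such a point is zero if and only if $(x,u)=0$.

\medskip\noindent\textbf{\ref{T11} $\Rightarrow$ \ref{T12}.}
Take $\Phi$ from \eqref{eq:param}. By \eqref{eq:lift}, condition \eqref{eq:diss} says that $2\xi^\top\Phi\dot\xi+\Sigma(\bar R\lambda,y,u)<0$ at all nonzero points of $\mathcal L$ with $\sigma\in\mathcal K$. Lemma~\ref{lem:sproc} provides a multiplier $M$ such that
\begin{equation}\label{eq:lifted}
2\re(\xi^*\Phi\dot\xi)+\sigma^*M\sigma<0
\end{equation}
at all nonzero points of $\mathcal L$, and hence of its complexification.

Every $\sigma\in\mathcal G(s)$ comes from such a complex point, with $\dot\xi=s\xi$ if $s$ is finite and $\xi=0$ if $s=\infty$. This proves \eqref{eq:axis}, without using the sign of $V$.

Next, \eqref{eq:pos} says that $\xi^\top\Phi\xi>0$ at all nonzero points of $\mathcal X$ with $\lambda\in\Lambda$. Apply Lemma~\ref{lem:sproc} to the form $-\xi^\top\Phi\xi$, the subspace $\mathcal X$, the cone $\Lambda$ and $h=0$. It gives a $\Gamma$ that is nonnegative on $\Lambda$ and satisfies $\xi^*\Phi\xi\ge\lambda^*\Gamma\lambda$ on the complexification of $\mathcal X$. For $\dot\xi=s\xi$ and $\re s\ge0$, we get
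\[
2\re(\lambda^*\Gamma\nu)=2(\re s)\,\lambda^*\Gamma\lambda\le2\re(\xi^*\Phi\dot\xi).
\]
So \eqref{eq:lifted} implies \eqref{eq:fdi}. At $s=\infty$, condition \eqref{eq:fdi} coincides with \eqref{eq:axis}.

\medskip\noindent\textbf{Construction of PWQ functions.}
Let $M$ be a multiplier, let $\Gamma$ be nonnegative on $\Lambda$, and let $\alpha\ge0$. Suppose that \eqref{eq:fdi} holds on the line $\re s=\alpha$ and at $\infty$.

Put $\eta\coloneqq\bar R_\perp^\top\lambda$ and $w\coloneqq\bar R_\perp^\top\nu$. As $\bar R$ has full row rank, $(x,\eta)$ are coordinates on $\mathcal X$, and $(x,\eta,u,w)$ are coordinates on $\mathcal L$. The vector $\dot\xi-\alpha\xi$ has coordinates
\[
\big((A-\alpha I)x+Bu,\ -\alpha\eta+w\big).
\]
This is the right-hand side of a stabilisable linear system with state $(x,\eta)$ and input $(u,w)$.

Consider a nonzero complex point with $\dot\xi=s\xi$ and $\re s=\alpha$. Then $\sigma\in\mathcal G(s)$. Also $\sigma\ne0$, since otherwise $x\neq0$, $Ax=sx$, $Cx=0$ and $Dx=0$, contrary to detectability. A nonzero point with $\xi=0$ has $\sigma\in\mathcal G(\infty)\setminus\{0\}$. Lemma~\ref{lem:kyp} therefore yields a quadratic form $\xi^\top W\xi$ on $\mathcal X$ such that
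\begin{equation}\label{eq:W}
2\xi^\top W(\dot\xi-\alpha\xi)+2\lambda^\top\Gamma\nu+\sigma^\top M\sigma<0\quad\text{on }\mathcal L\setminus\{0\}.
\end{equation}

Let $V_\alpha(x)$ be the value of $\xi^\top W\xi+\lambda^\top\Gamma\lambda$ at $\xi=(\lambda(Cx),x)$. It has the form \eqref{eq:param}, so it is a continuous PWQ function. Denote its matrices by $P_i$. Combining \eqref{eq:mult}, \eqref{eq:lift}, \eqref{eq:W} and $\alpha\lambda^\top\Gamma\lambda\ge0$, and using compactness, we find an $\epsilon>0$ such that
\begin{equation}\label{eq:rate}
2x^\top P_i(Ax+Bu)-2\alpha'V_\alpha(x)+\Sigma\le-\epsilon(|x|^2+|u|^2)
\end{equation}
for all admissible $(x,u)$ with $Cx\in\mathcal S_i$ and all $\alpha'$ with $|\alpha'-\alpha|\le\epsilon$. The case $\alpha=0$, $\Gamma=0$ completes the proof of the last assertion of the theorem.

For each $\alpha'$ for which \eqref{eq:rate} holds, we have
\begin{equation}\label{eq:sign}
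V_\alpha\text{ satisfies \eqref{eq:pos}}\iff e^{-\alpha't}x(t)\to0\text{ for every free solution}.
\end{equation}
Indeed, along a free solution, the derivative of $e^{-2\alpha't}V_\alpha(x(t))$ is at most $-\epsilon e^{-2\alpha't}|x(t)|^2$. If \eqref{eq:pos} holds, $V_\alpha$ is comparable to $|x|^2$, and $e^{-\alpha't}x(t)$ decays exponentially. Conversely, if $e^{-\alpha't}x(t)\to0$, integration over $[0,\infty)$ gives $V_\alpha(x_0)>0$ for $x_0\ne0$. By Assumption~\ref{ass:loop}, this covers every $x_0$ with $Cx_0\in\mathcal Z$.

\medskip\noindent\textbf{\ref{T12} $\Rightarrow$ \ref{T13}.}
On $\ii\R\cup\{\infty\}$, the term with $\Gamma$ vanishes, so \eqref{eq:axis} holds. Let $\alpha$ be the infimum of the numbers $\alpha'\ge0$ such that $e^{-\alpha't}x(t)\to0$ for every free solution. It is finite because $|u|\le c_0|x|$.

Construct $V_\alpha$ as above. By \eqref{eq:sign} with $\alpha'=\alpha+\epsilon$, it is positive. By \eqref{eq:sign} with $\alpha'=\alpha-\epsilon$, every free solution satisfies $e^{-(\alpha-\epsilon)t}x(t)\to0$. This contradicts the definition of $\alpha$ unless $\alpha=0$. Hence all free solutions converge to zero.

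\medskip\noindent\textbf{\ref{T13} $\Rightarrow$ \ref{T11}.}
Construct $V_0$ with $\Gamma=0$. It satisfies \eqref{eq:diss} by \eqref{eq:rate}, and \eqref{eq:pos} by \eqref{eq:sign}, both with $\alpha'=0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:full}}\label{sec:proof2}
We first average the dynamics over one period, and then prove the two statements in turn.

Let $\kappa\in(0,1]$ and $\eta\in[0,1]$. Call a Lipschitz vector field $f$ \emph{$(\kappa,\eta)$-close} if
\[
|f(x)-f_{\kappa,0}(x)|\le\eta\kappa|x|\ \text{ for all }x,\qquad|\dv f|\le\eta\kappa\ \text{ almost everywhere}.
\]
Note that $\dv f_{\kappa,\zeta}=-n\zeta$. Let $\mathcal F_t$ be the flow of a $(\kappa,\eta)$-close field. Variation of constants and Gr\"onwall's inequality give
\begin{equation}\label{eq:avg0}
\mathcal F_t(x)=e^{\Omega t}x+O(\kappa|x|),\qquad|t|\le2\pi .
\end{equation}
Substitute \eqref{eq:avg0} back into the variation of constants formula. Using $e^{2\pi\Omega}=I$ and \eqref{eq:X}, we obtain
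\begin{equation}\label{eq:avg1}
\mathcal F_{\pm2\pi}(x)=x\pm\kappa X(x)+O\big(\kappa(\kappa+\eta)|x|\big).
\end{equation}
The implied constants depend only on $n$.

\medskip\noindent\textbf{Statement \ref{T21}.}
Take $f=f_{\kappa,0}$ and $\eta=0$. The function $\Psi$ is comparable to $|x|^2$, has a Lipschitz gradient, and satisfies $X\cdot\nabla\Psi=0$. So \eqref{eq:avg1} gives
\[
\Psi(\mathcal F_{2\pi}(x))\le(1+c_1\kappa^2)\Psi(x)
\]
for a constant $c_1>0$. By homogeneity, the flow of $f_{\kappa,\zeta}$ is $e^{-\zeta t}\mathcal F_t$. Over a time $2\pi$, it multiplies $\Psi$ by at most $e^{c_1\kappa^2-4\pi\zeta}$. This is less than one if $\kappa^2\le\varepsilon\zeta$ and $\varepsilon<4\pi/c_1$. Global exponential stability follows. The strict contraction of $\Psi$ survives small perturbations of $(A,b,c)$.

The existence of a PWQ Lyapunov function with $C=I$ now follows by a standard interpolation argument; cf.\ \cite{GH14}. By \cite{Rosier92}, an asymptotically stable continuous homogeneous field $f$ has a positive definite homogeneous function $U$, of class $C^1$ outside the origin, with $\nabla U\cdot f<0$ there. After taking a root, $U$ has degree one.

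Triangulate the boundary of $[-1,1]^n$ by the standard (Freudenthal) triangulation of mesh $1/k$, and take the cones over its simplices. Let $U_k$ be linear on each cone and equal to $U$ at the vertices. On each simplex, the $n-1$ tangential partial derivatives of $U_k$ are difference quotients of $U$ along edges parallel to the axes. The remaining one is fixed by Euler's identity at a vertex. Hence the gradients of the pieces of $U_k$ converge uniformly to $\nabla U$. For large $k$, the function $U_k^2$ is a PWQ Lyapunov function.

\medskip\noindent\textbf{Statement \ref{T22}.}
A function \eqref{eq:V} with $m<n$ satisfies $\partial_v^3V=0$, as a distribution, for every $v\in\ker C$. It suffices to prove the following claim.

\smallskip
\emph{There is an $\eta_0\in(0,1]$ with the following property. Let $0<\kappa\le\eta_0$, and let $f$ be $(\kappa,\eta_0)$-close. Let $V\ge0$ be locally integrable, homogeneous of degree two, and nonincreasing along the flow of $f$. If $\partial_v^3V=0$ for some $v\ne0$, then $V=0$ almost everywhere.}
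\smallskip

Indeed, if $\varepsilon\le\eta_0/(2n)$ and $\zeta\le\varepsilon\kappa$, then $f_{\kappa,\zeta}$ is $(\kappa,\eta_0/2)$-close. The divergence of $Ax+b(c^\top x)_+$ takes only the values $\operatorname{tr}A$ and $\operatorname{tr}A+c^\top b$. So all sufficiently small perturbations of $(A,b,c)$ give $(\kappa,\eta_0)$-close fields.

Suppose that the claim is false. Then there are $\kappa_k,\eta_k\to0$, $(\kappa_k,\eta_k)$-close fields with flows $\mathcal F^k_t$, and corresponding nonzero functions $V_k$ and unit vectors $v_k$. Scale $V_k$ to have integral one over the unit ball. By homogeneity, the measures $V_k\,dx$ are uniformly bounded on each ball. Along a subsequence, $v_k\to v$ and $V_k\,dx$ converges vaguely to a Radon measure $\mu\ge0$.

This measure is homogeneous of degree two and satisfies $\partial_v^3\mu=0$. It gives mass at least one to the closed unit ball, so $\mu\ne0$. We verify the remaining hypotheses of Lemma~\ref{lem:rigid}.

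By Liouville's formula, the bi-Lipschitz map $\mathcal F_t^k$ expands volume by at most $e^{\eta_k\kappa_kt}$ for $t\ge0$. For nonnegative $\varphi\in C_c^1$, a change of variables and the monotonicity of $V_k$ give
\begin{equation}\label{eq:weak}
\int V_k\,(\varphi\circ\mathcal F^k_{-t})\,dx\le e^{\eta_k\kappa_kt}\int(V_k\circ\mathcal F^k_t)\,\varphi\,dx\le e^{\eta_k\kappa_kt}\int V_k\varphi\,dx .
\end{equation}
Let $k\to\infty$ and use \eqref{eq:avg0}. For $t\in[0,2\pi]$, this yields
\[
\int\varphi(e^{-\Omega t}x)\,d\mu\le\int\varphi\,d\mu .
\]
These rotations form a group, so equality holds. This proves \ref{L1}.

Now take $t=2\pi$ in \eqref{eq:weak}, subtract $\int V_k\varphi\,dx$, and divide by $\kappa_k$:
\[
\int V_k\,\frac{\varphi\circ\mathcal F^k_{-2\pi}-\varphi}{\kappa_k}\,dx\le\frac{e^{2\pi\eta_k\kappa_k}-1}{\kappa_k}\int V_k\varphi\,dx .
\]
The right-hand side tends to zero. By \eqref{eq:avg1}, the quotient on the left converges uniformly to $-X\cdot\nabla\varphi$, with supports in a fixed ball. Therefore
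\begin{equation}\label{eq:onesided}
\int X\cdot\nabla\varphi\,d\mu\ge0\quad\text{for all nonnegative }\varphi\in C^1_c .
\end{equation}

Given any $\varphi\in C_c^\infty$, choose a nonnegative $\chi\in C_c^1(\R)$ such that $\chi\circ\Psi\ge|\varphi|$. The function $\chi\circ\Psi$ has compact support because $\Psi$ is positive definite, and $X\cdot\nabla(\chi\circ\Psi)=0$. Applying \eqref{eq:onesided} to $\chi\circ\Psi\pm\varphi$ gives $\int X\cdot\nabla\varphi\,d\mu=0$. This proves \ref{L2}.

Lemma~\ref{lem:rigid} now gives $\mu=0$, a contradiction. The claim follows, and the theorem holds for any positive $\varepsilon<\min\{4\pi/c_1,\eta_0/(2n)\}$.\hfill$\square$

\section{Examples}\label{sec:examples}
\begin{example}
Consider $\dot x=Ax+B(Cx)_+$, with scalar input and output, and $G(s)=C(sI-A)^{-1}B$. We show that a PWQ Lyapunov function on the two half-spaces exists if and only if $A$ is Hurwitz and
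\begin{equation}\label{eq:yak}
\re\big[(\pi_0+\ii\pi_1\omega+\pi_2\omega^2)(1-G(\ii\omega))\big]>0\quad\text{for all }\omega\in\R,
\end{equation}
for some $\pi_0,\pi_2>0$ and $\pi_1\in\R$. This is the inequality in Yakubovich's sufficient criterion for \emph{all} nonlinearities with slope in $[0,1]$ \cite{Yakubovich65,Park02}. On this partition, knowing the nonlinearity exactly thus gives no advantage.

Here $z=\lambda_1-\lambda_2$, and $u=\lambda_1$ on $\mathcal K$. Suppose that the function exists. A quadratic form that is definite on a closed half-space is definite everywhere, so $A$ and $A+BC$ are Hurwitz. Hence $1-G(0)=\det(A+BC)/\det A>0$. Take $M$ from \ref{T13} and substitute $u=\lambda_1$. By \eqref{eq:mult}, the diagonal blocks in $(\lambda_1,\nu_1)$ and $(\lambda_2,\nu_2)$ are positive definite, so \eqref{eq:axis} still holds when they are dropped. Evaluating the remaining cross term at $\lambda=(1,1-G(\ii\omega))$ gives \eqref{eq:yak}. The case $\omega=0$ gives $\pi_0>0$. The case $s=\infty$, with $\nu=(1,1)$ and $u=0$, gives $\pi_2>0$.

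Conversely, suppose that $A$ is Hurwitz and \eqref{eq:yak} holds. The form
\[
Q\coloneqq-(\pi_0\lambda_1\lambda_2+\pi_1\lambda_1\nu_2+\pi_2\nu_1\nu_2)
\]
vanishes on $\mathcal K$. It is negative at the nonzero points of $\mathcal G(s)$, $s\in\ii\R\cup\{\infty\}$, that satisfy $u=\lambda_1$. The unit vectors of these subspaces form a compact set. Hence $Q-\rho(u-\lambda_1)^2+\epsilon|\sigma|^2$ is a multiplier satisfying \eqref{eq:axis}, for large $\rho$ and small $\epsilon>0$. Since \eqref{eq:yak} also holds for $\tau G$ with $\tau\in[0,1]$, comment~\ref{com:homotopy} of Section~\ref{sec:main} provides the Lyapunov function.
\end{example}

\begin{example}
A hybrid integrator-gain system \cite{Deenen21} has input $e$ and a state $x_h$ confined to the sector $x_h(k_he-x_h)\ge0$. It obeys $\dot x_h=k_h\dot e$ when $x_h=k_he$ and $\omega_he^2>k_he\dot e$, and $\dot x_h=\omega_he$ otherwise. Connect it to a minimal plant $e=-G(s)x_h$ of relative degree at least two.

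Take $z=(e,x_h)$, $y=\dot e$ and $u=\dot x_h$, and let $\mathcal E$ be the closure of the set of triples allowed by this law. Solutions exist for all positive times \cite{Deenen21}, so Assumption~\ref{ass:loop} holds with $\Sigma=0$. Away from the poles of $G$, the subspace $\mathcal G(s)$ is given by
\[
\bar R\lambda=(-G(s)x_h,\ x_h),\qquad\nu=s\lambda,\qquad y=-sG(s)x_h,\qquad u=sx_h .
\]
For every simplicial conic partition of the sector, Theorem~\ref{thm:kyp} thus gives a test on the values of $G$ that is exactly as strong as the model-based conditions \eqref{eq:storage}.
\end{example}

\begin{example}
The smallest plant in Theorem~\ref{thm:full} is
\[
G_\zeta(s)=\frac{2\sqrt2}{(s+\zeta)^2+4}-\frac{3\sqrt3}{(s+\zeta)^2+9}.
\]
This plant, like every plant \eqref{eq:G}, is within reach of classical multiplier theory. Let $Z(s)\coloneqq1-e^{-2\pi s}$. The product $ZG_0$ is entire, and it is bounded together with its derivative on $|\re s|\le1$. As $G_0$ is real on the imaginary axis, $|\re(ZG_0)(\ii\omega)|=|(ZG_0)(\ii\omega)|\,|\sin\pi\omega|$. Hence there is a $c_2$ such that, for $0<\zeta\le1$,
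\[
|\re(ZG_0)(\zeta+\ii\omega)|\le c_2(\zeta+|\sin\pi\omega|),\qquad\re Z(\zeta+\ii\omega)\ge c_2^{-1}(\zeta+\sin^2\pi\omega).
\]
If $\kappa\le\sqrt\zeta/(3c_2^2)$, it follows that
\[
\re\big[Z(\zeta+\ii\omega)(1-\kappa G_\zeta(\ii\omega))\big]\ge\zeta/(2c_2)\quad\text{for all }\omega\in\R .
\]
Since $Z(s+\zeta)$ is a Zames--Falb multiplier \cite{ZF68}, the loop is $\mathcal L_2$-stable for every static nonlinearity through the origin with slope in $[0,\kappa]$. That criterion certifies a gain margin of order $\sqrt\zeta$. Partitions with $m<n$ certify at most order $\zeta$, although they use the exact nonlinearity.
\end{example}

\section{Conclusion}\label{sec:conclusion}
On any simplicial conic partition, the existence of a continuous PWQ Lyapunov or storage function is equivalent to a frequency-domain inequality with plant-independent multipliers. The method is nevertheless not made exact by refining an output partition: stable bimodal systems can require a partition of the entire state space, even if continuity is dropped. Theorem~\ref{thm:full} concerns functions of the plant state. Whether partitions of bounded dimension become sufficient when auxiliary filter states are added remains open.

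\end{document}
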